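# A CONVERSE TO THE HORSESHOE EFFECT FOR LAPLACIAN KERNEL METHODS

Claude

*Autonomous unpublished manuscript*

Horseshoes in low-dimensional plots are usually explained by assuming a latent order and computing eigenvectors. Data analysts argue in the other direction, from the horseshoe to the order. This paper proves a theorem in that direction for methods that diagonalize a weighted graph Laplacian, including Laplacian eigenmaps, diffusion maps and correspondence analysis. No model is assumed for the data. Suppose that the plot of the first two eigenvectors lies near some curve and that similar items are, with exceptions of small weight, near one another along the curve. Then the plot is close in mean square to the graph of a convex or concave function. Moreover, the random walk on the data, observed through the first coordinate, is close to an explicit birth and death chain. The errors are bounded by powers of the thickness of the plot. The constants depend only on bounds for the standardized coordinates and for the ratio of the two eigenvalues. Both conclusions are certified by an index, computed from the plot and this ratio, which is at most 1 for every data set.

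*Key words and phrases.* Horseshoes, multidimensional scaling, kernel methods, seriation, lumpability, birth and death chains.

**1. Introduction.** When a data set is reduced to two spectral coordinates, the points often fall along an arch. Archaeologists read a chronology from such a picture [Kendall (1970)], ecologists read an environmental gradient, and political scientists read a left-right spectrum. Whether the arch should be interpreted or removed has long been debated [Hill and Gauch (1980), Wartenberg, Ferson and Rohlf (1987)].

Diaconis, Goel and Holmes (2008) showed how horseshoes arise from a latent order when only small distances are reliable. They diagonalized an exponential kernel on equally spaced points, and they closed by suggesting total positivity as the reason why horseshoes are so common. Related results are due to Guttman (1950), Schriever (1983) and de Leeuw (2007). Translation invariance gives another explanation [Novembre and Stephens (2008), Karkada et al. (2026)]. All of these arguments begin with a model in which the latent structure is already present.

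This leaves two questions. Real data do not follow these models, so why is the curve that appears an arch, and not an S or a spiral? And when an arch does appear, what has been learned about the data? We answer both questions for Laplacian methods. If the plot follows a curve, in the sense of Section 1.2, then it is close to a horseshoe. In that case the first coordinate is a latent order in a strong sense: under the random walk on the data it evolves almost autonomously, like a chain that moves only between neighboring positions. The bounds do not involve the number of items, their dimension, their distribution or the form of the kernel.

Several earlier ideas are close to ours. Eigenvectors that are functions of earlier ones are familiar in manifold learning, where they are detected by regression [Dsilva et al. (2018), Meilă and Zhang (2024)]. A Markov chain can be lumped to $N$ classes when $N$ independent eigenvectors are constant on the classes [Kemeny and Snell (1960), Meilă and Shi (2001)]. Here two eigenvectors suffice, however many classes there are. Our birth and death chain is a discrete analogue of the effective dynamics of Legoll and Lelièvre (2010) and Zhang, Hartmann and Schütte (2016). The usual error bounds for effective dynamics assume fast mixing within level sets, and we make no such assumption. Finally, suppose that $f$ and $h(f)$ are both Laplace eigenfunctions on a manifold. The chain rule shows that $|\nabla f|$ is a function of $f$ wherever $h''\neq0$, so that $f$ is isoparametric there [Wang (1987)]. Part of our main theorem is a stable form of this classical observation, for graphs with no smoothness or geometry.

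Sections 1.1 and 1.2 describe the methods and the hypothesis. Section 2 builds a one-dimensional model and an index from the plot. Section 3 states the main results, and Section 4 works through examples. The longer proofs are in the Appendix.

1.1. *The methods.* Let $V$ be a set of $n\ge3$ items, with positive masses $\pi(v)$ that sum to 1. Let $c(u,v)=c(v,u)\ge0$ be similarities. The pairs $u\ne v$ with $c(u,v)>0$ are called edges, and we assume that they form a connected graph. Expectations $E$, variances and norms refer to $\pi$. The Laplacian is

$$L\varphi(u)=\frac1{\pi(u)}\sum_v c(u,v)\bigl(\varphi(u)-\varphi(v)\bigr).$$

It has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $1,f_1,f_2,\ldots$. The $k$-dimensional plot is $\Phi_k=(f_1,\ldots,f_k)$. Multiplying $c$ by a constant does not change the plot, so **we normalize $\lambda_1=1$ throughout**. We write

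$$f=f_1,\qquad g=f_2,\qquad \rho=\lambda_2/\lambda_1 .$$

Up to a scaling of the axes, this setting includes the following methods. Here $K$ is a symmetric kernel matrix with nonnegative entries.

- Laplacian eigenmaps and diffusion maps [Belkin and Niyogi (2003), Coifman and Lafon (2006)]. Take $c=K$, with $\pi$ uniform or proportional to the row sums.
- Correspondence analysis of a table $(n_{ui})$. Take $c(u,v)=\sum_i n_{ui}n_{vi}/n_{\cdot i}$ and $\pi(u)\propto n_{u\cdot}$.
- The eigenvectors of $K$, divided entrywise by its Perron vector $\psi$. Take $c(u,v)=\psi(u)K(u,v)\psi(v)$ and $\pi\propto\psi^2$.
- Classical multidimensional scaling (MDS) by double centering, applied to a kernel with constant row sums or to a matrix of effective resistances.

Double centering of a kernel with unequal row sums is not covered in general.

1.2. *Plots that follow a curve.* Every finite set of points lies on some curve. To say something about the data, the curve must also respect the similarities.

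Let $\gamma$ be a curve of finite length in $\mathbb R^k$, parametrized by arc length. Give each item a position $s(v)$ on it, and put

$$d(v)=|\Phi_k(v)-\gamma(s(v))|,\qquad \ell(u,v)=d(u)+|s(u)-s(v)|+d(v).$$

Thus $\ell(u,v)$ is the length of the trip from one plotted point to the other by way of the curve.

DEFINITION 1.1. The plot $\Phi_k$ is an *$\eta$-curve*, where $\eta>0$, if $\gamma$ and $s$ can be chosen so that

$$\|d\|_2\le\eta\qquad\text{and}\qquad\sum_{\text{edges with }\ell(u,v)>\eta}c(u,v)\,\ell(u,v)^2\le\eta. \tag{1.1}$$

No bound is placed on the length or curvature of $\gamma$, and $\gamma$ may cross itself. The second condition expresses that the kernel is local along the curve. It leaves room for the tails of an exponential or Gaussian kernel.

Ordered data give examples. Suppose that the items have latent positions on a line, that $c$ vanishes beyond latent distance $w$, and that $\Phi_k$ varies by at most $\eta/3$ over latent distances up to $2w$. Cut the line into bins of width $w$, choose one item in each occupied bin, and join the chosen points of the plot in order. Place each item at the point chosen for its bin. Then every edge has $\ell\le\eta$, so the plot is an $\eta$-curve.

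**2. A model built from the plot.** Let $x_0<\cdots<x_N$ be the values of $f$, with masses $\nu_0,\ldots,\nu_N$. Define

$$p(x)=E[f\,\mathbf 1_{f>x}],\qquad q(x)=E[g\,\mathbf 1_{f>x}].$$

The function $p$ has a positive value $p_i$ on $[x_i,x_{i+1})$ and vanishes outside $[x_0,x_N)$. Set $p_{-1}=p_N=0$, so that $p_{i-1}-p_i=x_i\nu_i$. Since $f$ and $g$ have mean zero, every Lipschitz function $F$ satisfies

$$E[fF(f)]=\int F'p\,dx,\qquad E[gF(f)]=\int F'q\,dx. \tag{2.1}$$

In particular, $\int p=1$ and $\int q=0$. Also $p\le1$. The density $p$ is the zero bias transform of the law of $f$ [Goldstein and Reinert (1997)].

DEFINITION 2.1. The *horseshoe index* is

$$\kappa=\frac{\lambda_2}{\lambda_1}\int_{x_0}^{x_N}\frac{q(x)^2}{p(x)}\,dx .$$

It is computed by sorting the items by $f$ and forming two cumulative sums. The similarities are not needed.

Functions on $\{x_0,\ldots,x_N\}$ will be extended linearly between these points, and $F'_i$ denotes the slope on $(x_i,x_{i+1})$. The *latent chain* $Y_t$ is the birth and death chain with generator $-L_0$, where

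$$L_0F(x_i)=\frac{p_{i-1}F'_{i-1}-p_iF'_i}{\nu_i}. \tag{2.2}$$

This chain depends only on the histogram of $f$. It is reversible for $\nu$, its Dirichlet form is $\int F'^2p$, and $L_0x=x$. Let $0=\sigma_0<\sigma_1<\cdots<\sigma_N$ be the eigenvalues of $L_0$, with orthonormal eigenfunctions $h_0,\ldots,h_N$. We will compare $Y_t$ with the random walk $X_t$ on $V$ whose generator is $-L$.

It is convenient to replace each edge by a copy of $[0,1]$, called a cable; see, for instance, Friedman and Tillich (2004). For Lipschitz functions on the union of the cables, put

$$\mathcal E(\varphi,\psi)=\sum_{\text{edges}}c(u,v)\int_0^1\varphi'\psi',\qquad \mathcal E(\varphi)=\mathcal E(\varphi,\varphi).$$

For vector-valued functions, sum over the coordinates. Functions on $V$, such as $f$ and $g$, are extended linearly along cables. The notation $F(f)$ means composition with this extension. Expectations always use only the values on $V$.

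If $\varphi$ is linear on each cable, then

$$\mathcal E(\varphi,\psi)=E[\psi\,L\varphi]. \tag{2.3}$$

Linear extension minimizes energy among functions with given values on $V$. Hence the variational characterization of the $\lambda_j$ applies to functions on the cables. In particular,

$$\operatorname{Var}\psi\le\mathcal E(\psi). \tag{2.4}$$

LEMMA 2.1. *For every data set and every Lipschitz function $F$,*

$$\mathcal E(F(f))=\int F'^2p,\qquad \mathcal E\bigl(g-F(f)\bigr)=\rho(1-\kappa)+\int\Bigl(F'-\frac{\rho q}{p}\Bigr)^2p .$$

*Consequently $0\le\kappa\le1$, and $\lambda_j\le\sigma_j$ for $1\le j\le N$.*

PROOF. Let $\tilde F$ be a primitive of $F'^2$. By the chain rule, (2.3) and (2.1),

$$\mathcal E(F(f))=\mathcal E(f,\tilde F(f))=E[f\tilde F(f)]=\int F'^2p .$$

Similarly $\mathcal E(g,F(f))=\rho\int F'q$. Since $\mathcal E(g)=\rho$, completing the square gives the second identity. The choice $F'=\rho q/p$ then gives $\kappa\le1$. For the last claim, apply the min-max principle to the span of $h_0(f),\ldots,h_j(f)$. $\square$

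Functions of the first eigenvector were used as test functions for higher eigenvalues by Kwok et al. (2013). The lemma shows that $\sigma_1=1$, and we take $h_1(x)=x$.

**3. Analysis of the plot.**

3.1. *Curves, horseshoes and latent order.* The following is our main result.

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Consider any data set as in Section 1.1, and let $B\ge2$ satisfy*

$$\max_V|f|\le B,\qquad \max_V|g|\le B,\qquad \lambda_2/\lambda_1\le B .$$

1. *If the plot $(f,g)$ is an $\eta$-curve, then*
$$1-\kappa\le B^C\eta^{1/4}.$$

2. *There is a convex or concave function $h$, with Lipschitz constant at most $2B^3$, such that*
$$\|g-h(f)\|_2\le B^C(1-\kappa)^{1/2}.$$

3. *For every $t\ge0$ and every 1-Lipschitz function $G$,*
$$\sum_v\pi(v)\,\Bigl|\,\mathbb E\bigl[G(f(X_t))\mid X_0=v\bigr]-\mathbb E\bigl[G(Y_t)\mid Y_0=f(v)\bigr]\Bigr|\le B^C(1-\kappa)^{1/12}.$$

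Parts 1 and 2 say that a plot which follows a curve is close to a horseshoe. Part 3 says that the position of an item along the horseshoe nearly determines the law of its later positions. The other attributes of the item add almost nothing. Parts 2 and 3 do not assume (1.1), so their bounds can be evaluated from the usual output of the method.

The extreme case has an exact description.

COROLLARY 3.1. *The index equals 1 if and only if $g$ is a function of $f$ and every edge joins equal or consecutive values of $f$. In that case $g$ is a strictly convex or strictly concave function on the values of $f$. Moreover, from every starting point, $f(X_t)$ is a Markov chain with generator $-L_0$.*

When the index is near 1, the histogram of the first coordinate predicts the second eigenvalue and the shape of the horseshoe. It also predicts further eigenvalues.

COROLLARY 3.2. *Suppose that $\kappa>0$.*

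1. *We have $\kappa\sigma_2\le\lambda_2\le\sigma_2$. If $\lambda_3>\lambda_2$, then, for a suitable sign of $h_2$,*
$$\|g-h_2(f)\|_2^2\le\frac{2(1-\kappa)}{1-\lambda_2/\lambda_3}.$$

2. *Let $B$ be as in Theorem 3.1, let $1\le j\le N$, and let $A_j$ be the Lipschitz constant of $h_j$. Then*
$$\Bigl\|(I+L)^{-1}h_j(f)-\frac{h_j(f)}{1+\sigma_j}\Bigr\|_2\le B^CA_j(1-\kappa)^{1/8}.$$
*In particular, $(I+L)^{-1}$ has an eigenvalue within this distance of $1/(1+\sigma_j)$.*

An index near 1 is also necessary for the conclusions of Theorem 3.1.

PROPOSITION 3.1. *Let $B$ be as in Theorem 3.1 and let $0<\delta<1$. Suppose that $\|g-h(f)\|_2\le\delta$ for some $A$-Lipschitz function $h$. Suppose also that the left side in part 3 of Theorem 3.1 is at most $\delta$ for all $t$ and all 1-Lipschitz $G$. Then*

$$1-\kappa\le\delta+B(2+AB)\,\delta\log(1/\delta).$$

3.2. *More than two coordinates.* Say that points $y_0,\ldots,y_M$ in $\mathbb R^k$, with $M\ge k$, form a *convex chain* if the determinants

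$$\det\begin{pmatrix}1&\cdots&1\\ y_{i_0}&\cdots&y_{i_k}\end{pmatrix},\qquad i_0<\cdots<i_k,$$

are all nonzero and have the same sign. For $k=2$ the points are the vertices of a convex polygon, taken in order. For general $k$ they are arranged like points on the moment curve $(x,x^2,\ldots,x^k)$.

THEOREM 3.2. *Let $2\le k\le n-2$. Suppose that $\Phi_k$ is an $\eta$-curve, that $\lambda_{k+1}>\lambda_k$, and that*

$$\beta=\frac{180\,k\,(\lambda_k/\lambda_1)\sqrt\eta}{(1-\lambda_k/\lambda_{k+1})^2}<1 .$$

*Then there is a map $\Phi^*:V\to\mathbb R^k$ whose distinct values can be ordered to form a convex chain, and $E|\Phi_k-\Phi^*|^2\le\beta$.*

This result needs an eigenvalue gap but no bound on the coordinates.

**4. Connecting the index to examples.**

*The cut-point model.* In the voting model of Diaconis, Goel and Holmes (2008), legislators at $l_1<\cdots<l_n$ disagree with probability $|l_i-l_j|$. This is the effective resistance of a path with conductances $1/(l_{i+1}-l_i)$. Double centering these distances, without the exponential transformation, therefore gives a plot of the kind studied here. The first eigenvector of a weighted path is strictly monotone. Hence $\kappa=1$ for every spacing of the legislators.

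*Thick data.* Take the Cartesian product of a path with any connected graph whose first nonzero eigenvalue exceeds the second nonzero eigenvalue of the path. Then $f$ and $g$ come from the path, and again $\kappa=1$. Thus a perfect horseshoe does not imply that the data are one-dimensional. This is why Theorem 3.1 concludes that they have a one-dimensional Markov factor.

*Any picture can occur.* Let $1,f,g$ be arbitrary orthonormal functions on $(V,\pi)$. Let $\Pi_0$, $\Pi_g$ and $\Pi_*$ be the projections onto the constants, onto $g$, and onto the orthogonal complement of $1,f,g$. For small $\tau>0$, the operator

$$I-\Pi_0+\tau\Pi_g+2\tau\Pi_*$$

is self-adjoint, kills constants and has negative off-diagonal entries. It is therefore a Laplacian, and its plot is $(f,g)$. So a nonlocal kernel can draw an S or a spiral, and the second condition in (1.1) cannot be dropped.

*A misleading horseshoe.* Let $f$ take $n$ equally spaced values with equal masses. From state $i$, the latent chain moves up at rate $(i+1)(n-1-i)/2$ and down at rate $i(n-i)/2$. Its generator preserves the polynomials of each degree, and comparison of leading coefficients gives $\sigma_j=j(j+1)/2$.

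Now let the data have Laplacian proportional to $L_0+a(I-\Pi_0)$, with $a\ge0$. The walk then also jumps to a uniformly chosen item at rate $a$. The plot is the same exact parabola for every $a$, although for large $a$ the walk almost ignores the order. The index detects this:

$$\kappa=\frac{3+a}{3+3a}.$$

**Summary.** For Laplacian methods with bounded coordinates and bounded eigenvalue ratio, a plot that follows a curve in the sense of (1.1) is close to a horseshoe, and the data then have an approximate one-dimensional Markov factor. The index $\kappa$ measures how well these two conclusions hold together. Total positivity need not be assumed of the data. It enters through a weighted path that the proof constructs from the plot.

We do not claim that the exponents or constants are sharp. The results concern a single curve with two ends. Closed curves and twin horseshoes are not treated.

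## APPENDIX: PROOFS FOR SECTION 3

Lemma A.1 turns closeness to a curve into closeness in energy to a function of one variable. It gives Theorem 3.2 and, with Lemma A.2, part 1 of Theorem 3.1. Lemma A.3 is a Hardy inequality for the latent chain, and Lemma A.4 uses it to prove convexity. Lemma A.5 uses the convexity to compare $L$ with $L_0$.

We use one classical result [Gantmacher and Krein (2002)]. *The Laplacian of a path with positive masses and conductances has simple eigenvalues. If $e_0,e_1,\ldots$ are its eigenvectors in increasing order of eigenvalue, then for each $k$ the determinants $\det(e_j(i_l))_{0\le j,l\le k}$, $i_0<\cdots<i_k$, are nonzero and have the same sign.* In particular, $e_1$ is strictly monotone.

A.1. *Reduction to a path.* Let $\xi$ be a continuous, piecewise linear function on the cables that attains its extreme values on $V$. Let $\xi_0<\cdots<\xi_M$ be its values on $V$. By a change of variables,

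$$\mathcal E(F(\xi))=\int_{\xi_0}^{\xi_M}F'(\tau)^2\,b(\tau)\,d\tau ,$$

where $b(\tau)$ is the sum of $c\,|\xi'|$ over the points at which $\xi=\tau$. This is a step function, and it is positive because the graph is connected.

For prescribed values $F(\xi_i)$, the least possible energy is

$$\sum_i b_i\bigl(F(\xi_{i+1})-F(\xi_i)\bigr)^2,\qquad \frac1{b_i}=\int_{\xi_i}^{\xi_{i+1}}\frac{d\tau}{b(\tau)} .$$

The minimizers $F(\xi)$ form a linear space $\mathcal S_\xi$. On this space, $\mathcal E$ is the Dirichlet form of a weighted path with masses $\pi(\xi=\xi_i)$. Call its eigenvalues $\mu_j$ and its orthonormal eigenfunctions $e_j$. By the min-max principle, $\mu_j\ge\lambda_j$.

LEMMA A.1. *Suppose that $\Phi=\Phi_k$ is an $\eta$-curve with $\eta\le1/16$. Then there are a function $\xi$ as above and a map $\Psi=(\psi_1,\ldots,\psi_k)$, with all $\psi_j\in\mathcal S_\xi$, such that*

$$\mathcal E(\Phi-\Psi)\le20(\lambda_1+\cdots+\lambda_k)\sqrt\eta .$$

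PROOF. The function $s$ may have very large energy, so we construct a better coordinate. Put $a=\sqrt\eta$. Let $s_0$ be the initial parameter of $\gamma$. Given $s_i$, let $s_{i+1}$ be the first later parameter at which $\gamma$ is at distance $a$ from $y_i=\gamma(s_i)$. This stops at some $s_J$. Let $y:[0,J]\to\mathbb R^k$ be the polygon with $y(i)=y_i$, traversed at speed $a$. Let $w_i=(y_{i+1}-y_i)/a$.

For $z\in\mathbb R^k$ and a parameter $\tau\in[s_i,s_{i+1})$, define

$$T(\tau,z)=i+\min\Bigl\{1,\Bigl(\frac{\langle z-y_i,w_i\rangle-\eta}{a-2\eta}\Bigr)_+\Bigr\}.$$

Put $T(\tau,z)=J$ for $\tau\ge s_J$. If $|z-y_{i+1}|\le\eta$, the formulas on both sides of $s_{i+1}$ give $i+1$. Hence $T$ is continuous on the set where $|z-\gamma(\tau)|\le\eta$. On each parameter interval it depends only on $z$, with Lipschitz constant $1/(a-2\eta)$. Note that

$$\frac a{a-2\eta}\le1+4\sqrt\eta\le2 .$$

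Set $\xi=T(s,\Phi)$ on $V$. We extend $\xi$ to the cables in two ways, and we put $\Psi=y(\xi)$.

On an edge with $\ell\le\eta$, extend $s$ linearly. Then $|\Phi-\gamma(s)|\le\eta$ along the whole cable, so $\xi=T(s,\Phi)$ is continuous and piecewise linear there. On such a cable, $|\Psi'|\le(1+4\sqrt\eta)|\Phi'|$.

On an edge with $\ell>\eta$, extend $\xi$ linearly. The function $\tau\mapsto T(\tau,\gamma(\tau))$ has Lipschitz constant $1/(a-2\eta)$. It follows that $|\xi(u)-\xi(v)|\le\ell(u,v)/(a-2\eta)$, so $|\Psi'|\le2\ell(u,v)$ on this cable.

Write $\Lambda=\mathcal E(\Phi)=\lambda_1+\cdots+\lambda_k$. By (1.1),

$$\mathcal E(\Psi)\le(1+12\sqrt\eta)\Lambda+4\eta .$$

On $V$ we have $|\Phi-\Psi|\le d+2a$, so $\|\Phi-\Psi\|_2\le3\sqrt\eta$.

Now truncate $\xi$ to the interval spanned by its values on $V$. Then replace each $\psi_j$ by the member of $\mathcal S_\xi$ with the same values on $V$. Neither step increases the energy or changes the values on $V$. By (2.3),

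$$\mathcal E(\Phi-\Psi)=\mathcal E(\Psi)-\Lambda+2\sum_j\lambda_jE[f_j(f_j-\psi_j)]\le12\Lambda\sqrt\eta+4\eta+6\Lambda\sqrt\eta ,$$

which is at most $20\Lambda\sqrt\eta$. $\square$

PROOF OF THEOREM 3.2. The condition $\beta<1$ implies $\eta\le1/16$. Take $\Psi$ from Lemma A.1, subtract its mean, and put $\delta_j^2=\mathcal E(f_j-\psi_j)$. By (2.4), $\|f_j-\psi_j\|_2\le\delta_j$.

Write $\psi_j=\psi_j^*+w$, where $\psi_j^*$ is the projection of $\psi_j$ onto those $e_i$ with $1\le i\le k$. Then $\mathcal E(w)\ge\lambda_{k+1}\|w\|_2^2$, and

$$\mathcal E(w)=\mathcal E(\psi_j,w)\le\lambda_jE[f_jw]+\delta_j\mathcal E(w)^{1/2}\le\lambda_k\|w\|_2^2+\lambda_k\delta_j\|w\|_2+\delta_j\mathcal E(w)^{1/2}.$$

Hence

$$(1-\lambda_k/\lambda_{k+1})\,\mathcal E(w)^{1/2}\le\delta_j\bigl(1+\lambda_k\lambda_{k+1}^{-1/2}\bigr),$$

and so $\|w\|_2\le2\delta_j/(1-\lambda_k/\lambda_{k+1})$. The map $\Phi^*=(\psi_1^*,\ldots,\psi_k^*)$ therefore satisfies

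$$E|\Phi_k-\Phi^*|^2\le\frac{9\sum_j\delta_j^2}{(1-\lambda_k/\lambda_{k+1})^2}\le\beta .$$

Since $\beta<1$ and the $f_j$ are orthonormal, the $\psi_j^*$ are linearly independent. Thus $M\ge k$, and $\Phi^*$ is an invertible linear image of $(e_1,\ldots,e_k)$. The Gantmacher–Krein theorem completes the proof. $\square$

From now on $B$ is as in Theorem 3.1. We write $a\lesssim b$ for $a\le B^Cb$, with $C$ an absolute constant. A quantity is *small* if it is at most $B^{-C}$ for a sufficiently large absolute $C$.

The next lemma shows that the first two eigenvalues are separated, so that no gap needs to be assumed.

LEMMA A.2. *Let $\xi$ be continuous and piecewise linear on the cables, and let $y$ be a Lipschitz map into $\mathbb R^2$. If $\mathcal E(\Phi_2-y(\xi))\le\delta^2$ with $\delta\le1/(160B^2)$, then*

$$\rho\ge1+\frac1{32B^2}.$$

PROOF. Put $R(\tau)=\pi(\xi\le\tau)\,\pi(\xi>\tau)$. Choose a unit vector $w\in\mathbb R^2$ such that $F=\langle w,y\rangle$ satisfies $\int F'R=0$. Put $\varphi=\langle w,\Phi_2\rangle$. Then

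$$\operatorname{Var}\varphi=1,\qquad |\varphi|\le\sqrt2B,\qquad \mathcal E(\varphi)\le\rho,\qquad \mathcal E(\varphi-F(\xi))\le\delta^2 .$$

For independent items $u,v$ with law $\pi$,

$$2\int|F'|R\ge E|F(\xi(u))-F(\xi(v))|\ge E|\varphi(u)-\varphi(v)|-\sqrt2\,\delta\ge\frac1{\sqrt2B}-\sqrt2\,\delta\ge\frac1{2B}.$$

Write $F=F_+-F_-$, where $F_\pm'$ are the positive and negative parts of $F'$. By the choice of $w$, both integrals $\int F_\pm'R$ are at least $1/(8B)$. For $\tau\le\tau'$,

$$\operatorname{Cov}(\mathbf 1_{\xi>\tau},\mathbf 1_{\xi>\tau'})=\pi(\xi\le\tau)\,\pi(\xi>\tau')\ge R(\tau)R(\tau').$$

Therefore $\operatorname{Cov}(F_+(\xi),F_-(\xi))\ge1/(64B^2)$. The functions $F(\xi)$ and $(F_++F_-)(\xi)$ have the same energy, so (2.4) gives

$$(\sqrt\rho+\delta)^2\ge\mathcal E(F(\xi))\ge\operatorname{Var}F(\xi)+4\operatorname{Cov}(F_+(\xi),F_-(\xi))\ge(1-\delta)^2+\frac1{16B^2}.$$

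If $\rho\le2$, this yields $\rho\ge1+1/(16B^2)-5\delta$, as required. If $\rho>2$, there is nothing to prove. $\square$

We also need an elementary bound. For a nonzero function $e$ on $V$ with mean zero, put $p_e(x)=E[e\mathbf 1_{e>x}]$ and $q_e(x)=E[g\mathbf 1_{e>x}]$. Then

$$|q_e|\le\frac{B}{Ee_+}\,p_e . \tag{A.1}$$

Indeed, for $x\ge0$ we have $|q_e(x)|\le B\pi(e>x)$, while

$$p_e(x)\ge\pi(e>x)\,E[e\mid e>0]\ge\pi(e>x)\,Ee_+ .$$

For $x<0$, argue in the same way with the event $\{e\le x\}$. Note also that $Ef_+=E|f|/2\ge1/(2B)$.

PROOF OF THEOREM 3.1, PART 1. We may assume that $\eta$ is small, since otherwise the bound is trivial. Take $\Psi$ from Lemma A.1, so that $\delta^2=\mathcal E(\Phi_2-\Psi)\lesssim\sqrt\eta$. Lemma A.2 gives $1/(\rho-1)\lesssim1$.

By (2.3),

$$\mathcal E(\psi_1)-\operatorname{Var}\psi_1=\mathcal E(\psi_1-f)-\operatorname{Var}(\psi_1-f)\le\delta^2 .$$

Hence $1\le\mu_1\le1+2\delta^2$. Let $e=e_1$, with its sign chosen so that $E[ef]\ge0$. Since $\mu_1\ge1+(\rho-1)(1-E[ef]^2)$, we obtain $\|e-f\|_2\lesssim\delta$.

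For a Lipschitz function $F$, let $\tilde F(x)=\int_0^xF'^2$ and define

$$\mathcal J(e,F)=2E[gF(e)]-E[e\tilde F(e)]=\int\bigl(2F'q_e-F'^2p_e\bigr).$$

This is maximized by a function $F_*$ with slope $q_e/p_e$ on the range of $e$ and slope zero outside it. Define $\mathcal J(f,F)$ in the same way. Its maximum is $\kappa/\rho$.

The function $e$ is strictly monotone in $\xi$, so $\psi_2=F(e)$ for a piecewise linear $F$. The eigenvalue equation on the path shows that $b_i|e(\xi_{i+1})-e(\xi_i)|=\mu_1p_e$ on the corresponding gap. Therefore $\mathcal E(\psi_2)=\mu_1\int F'^2p_e$. As $\mu_1\ge1$,

$$\mathcal J(e,F_*)\ge\mathcal J(e,F/\rho)\ge\frac{2\rho E[g\psi_2]-\mathcal E(\psi_2)}{\rho^2}=\frac{\rho-\mathcal E(g-\psi_2)}{\rho^2}\ge\frac1\rho-\delta^2 .$$

Since $\delta$ is small, $Ee_+\ge1/(4B)$, and (A.1) gives $|F_*'|\le4B^2$. The first expression for $\mathcal J$ now shows that

$$|\mathcal J(f,F_*)-\mathcal J(e,F_*)|\lesssim\|e-f\|_2\lesssim\delta .$$

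Thus $1-\kappa\lesssim\delta\lesssim\eta^{1/4}$. $\square$

A.2. *Convexity.* Put $\varepsilon=(1-\kappa)^{1/2}$. Define $H$ by $H'=\rho q/p$ and $EH(f)=0$. Set

$$r=g-H(f),\qquad \bar g(x_i)=E[g\mid f=x_i],\qquad \bar r=\bar g-H .$$

By (A.1), (2.2), Lemma 2.1 and (2.4),

$$|H'|\le2B^3,\qquad L_0H=\rho\bar g,\qquad \|\bar r(f)\|_2^2\le\|r\|_2^2\le\mathcal E(r)=\rho\varepsilon^2 . \tag{A.2}$$

Parts 2 and 3 of Theorem 3.1 are trivial unless $\varepsilon$ is small. We assume that it is small until the end of Section A.3. Then $\kappa>0$, which forces $N\ge2$. Lemma A.2, applied with $\xi=f$ and $y(x)=(x,H(x))$, gives

$$1/(\rho-1)\lesssim1 .$$

Let $\mathcal W$ be the span of $h_2,\ldots,h_N$. It contains $H$, $\bar g$ and $\bar r$. For a function $G$ with $\int pG'=0$, put

$$U_G(x)=\int_x^{x_N}pG' .$$

We often use the variable $z=\int_{x_0}^xp\in[0,1]$, and a dot denotes $d/dz$. Then $\dot U_G=-G'$. The map $G\mapsto U_G$ is a bijection from $\mathcal W$ onto the piecewise linear functions with knots $z(x_i)$ that vanish at 0 and 1. Moreover,

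$$\int_0^1\dot U_G^2\,dz=\mathcal E(G(f)),$$

and $G$ is convex in $x$ exactly when $U_G$ is concave in $z$. Finally, define

$$\omega_i=\frac{\nu_i}{p_{i-1}p_i}\quad(0<i<N),\qquad \|U\|_\omega^2=\sum_{0<i<N}\omega_iU(x_i)^2 .$$

The next lemma is a discrete form of the transformation of Crum (1955), used here to remove the first two eigenfunctions.

LEMMA A.3. *For every function $F$ on $\{x_0,\ldots,x_N\}$ and $0<i<N$,*

$$F_i'-F_{i-1}'=\omega_i\,U_{L_0F-F}(x_i). \tag{A.3}$$*For every Lipschitz $U$ that vanishes at $z=0$ and $z=1$,*

$$(\rho-1)\|U\|_\omega^2\le\int_0^1\dot U^2\,dz. \tag{A.4}$$

*For every $G\in\mathcal W$,*

$$\|U_G\|_\omega^2\le\frac\rho{\rho-1}\,\|G(f)\|_2^2, \tag{A.5}$$

$$\int_0^1\dot U_G^2\,dz-(\rho-1)\|U_G\|_\omega^2\le\frac\rho{\rho-1}\Bigl(\mathcal E(G(f))-\rho\|G(f)\|_2^2\Bigr). \tag{A.6}$$

PROOF. Consider $p(x)\bigl(xF'(x)-L_0F(x)\bigr)$. By (2.2) and $x_i\nu_i=p_{i-1}-p_i$, both of its one-sided limits at an interior point $x_i$ equal $(F_i'-F_{i-1}')/\omega_i$. Its limits at $x_0$ and $x_N$ are zero. Between knots its derivative is $p\,(F-L_0F)'$. It therefore equals $U_{L_0F-F}$, which proves (A.3).

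Let $G=\sum_{j\ge2}a_jh_j$ and $F=(L_0-I)^{-1}G\in\mathcal W$. By (A.3) and integration by parts,

$$\|U_G\|_\omega^2=\sum_i(F_i'-F_{i-1}')U_G(x_i)=\int F'G'p=\sum_{j\ge2}\frac{\sigma_ja_j^2}{\sigma_j-1}.$$

Also $\int\dot U_G^2=\sum\sigma_ja_j^2$ and $\|G(f)\|_2^2=\sum a_j^2$. Since $\sigma_j\ge\rho$ for $j\ge2$, the three inequalities follow for $U_G$ by comparing terms. A general $U$ in (A.4) may be replaced by its linear interpolant, which has no larger energy. $\square$

Write $z_*=\min(z,1-z)$.

LEMMA A.4. *After changing the sign of $g$ if necessary, there is a convex $h\in\mathcal W$ such that $W=U_h$ satisfies*

$$|\dot W|\le2B^3,\qquad W\ge\frac{z_*}{8B^3},\qquad \int_0^1(\dot W-\dot U_H)^2\,dz\lesssim\varepsilon^2 .$$

PROOF. By (2.3),

$$\mathcal E(H(f))-\rho\|H(f)\|_2^2=\mathcal E(r)-\rho\|r\|_2^2\le\rho\varepsilon^2 .$$

Thus (A.6) shows that $U_H$ nearly attains equality in (A.4).

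Let $W$ be the least concave majorant of $|U_H|$ in the variable $z$. Since $|U_H|$ is convex between knots, $W$ is linear between knots. It vanishes at 0 and 1, so $W=U_h$ for a convex $h\in\mathcal W$. Its slopes are averages of slopes of $|U_H|$, so $|\dot W|\le2B^3$.

Put $S=W-|U_H|$. On each component of $\{S>0\}$, the slope $\dot W$ is constant and $S$ vanishes at both ends. Hence $\int\dot W\dot S=0$. Using (A.4) for $W$, and then $W\ge|U_H|$, we find

$$\int\dot S^2=\int\dot U_H^2-\int\dot W^2\le\int\dot U_H^2-(\rho-1)\|U_H\|_\omega^2\lesssim\varepsilon^2 .$$

Since $\int\dot U_H^2=\rho\kappa$ and $\varepsilon$ is small,

$$\tfrac12\le\int\dot W^2\le2B^3\int|\dot W|=4B^3\max W .$$

Concavity now gives $W\ge z_*/(8B^3)$.

By the Cauchy–Schwarz inequality, $S\lesssim\varepsilon\sqrt{z_*}$. Therefore $U_H$ has no zero on the interval $\{z_*>z_0\}$, for some $z_0\lesssim\varepsilon^2$. Choose the sign of $g$ so that $U_H$ is positive there. On this interval $W-U_H=S$. The rest of $[0,1]$ has length $2z_0$, and on it $|\dot W-\dot U_H|\le4B^3$. This proves the last estimate. $\square$

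PROOF OF THEOREM 3.1, PART 2. Lemma A.4 gives $\mathcal E(H(f)-h(f))\lesssim\varepsilon^2$. By (A.2), $\mathcal E(g-h(f))\lesssim\varepsilon^2$. The function $g-h(f)$ has mean zero, so (2.4) finishes the proof. $\square$

A.3. *The latent chain.* For a function $\varphi$ on $V$ and a function $F$ on $\{x_0,\ldots,x_N\}$, define

$$D(\varphi,F)=E\bigl[\varphi\,\bigl(L(F(f))-(L_0F)(f)\bigr)\bigr]=\mathcal E(\varphi,F(f))-E[\varphi\,(L_0F)(f)] .$$

This measures the failure of $f(X_t)$ to be a Markov chain with generator $-L_0$. It vanishes when $F$ is affine.

LEMMA A.5. *For all $\varphi$ and $F$,*

$$|D(\varphi,F)|\lesssim\varepsilon^{1/2}\bigl(\|\varphi\|_\infty+\mathcal E(\varphi)^{1/2}\bigr)\operatorname{Lip}(L_0F-F).$$

PROOF. We first obtain a crude bound for all $F$. Next we obtain a much better bound when the changes of slope of $F$ are a Lipschitz multiple of those of $H$. Lemma A.4 then shows that every $F$ is nearly of this form.

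*Step 1.* Let $F(x)=(x-x_i)_+$, with $0<i<N$. Call an edge crossing if its ends satisfy $f(u)\le x_i<f(v)$. Give it the weight $w_{uv}=c(u,v)(f(v)-f(u))$, and let $\zeta_{uv}$ be the point of its cable at which $f=x_i$. The weights are positive, and their sum is $E[\mathbf 1_{f>x_i}Lf]=p_i$. Integration along the cables and (2.2) give

$$\mathcal E(\varphi,F(f))=E[f\varphi\mathbf 1_{f>x_i}]-\sum_{\text{crossing}}w_{uv}\varphi(\zeta_{uv}),$$

$$E[\varphi\,(L_0F)(f)]=E[f\varphi\mathbf 1_{f>x_i}]-p_iE[\varphi\mid f=x_i].$$

Thus $|D(\varphi,F)|\le2p_i\|\varphi\|_\infty$. The function $(x_i-x)_+$ differs from $F$ by an affine function, and the same calculation for it gives the bound with $p_{i-1}$ in place of $p_i$.

Every $F$ is an affine function plus a combination of these hinges. Suppose that its changes of slope are $\omega_iZ(x_i)$. Since $\sum\omega_ip_{i-1}p_i\le1$, the Cauchy–Schwarz inequality gives

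$$|D(\varphi,F)|\le2\|\varphi\|_\infty\sum_i\sqrt{p_{i-1}p_i}\;\omega_i|Z(x_i)|\le2\|\varphi\|_\infty\|Z\|_\omega . \tag{A.7}$$

*Step 2.* Let $m$ be any Lipschitz function on $[x_0,x_N]$. Put

$$\alpha(x)=-\int_{x_0}^xH'm',\qquad F_m'=\alpha+mH' .$$

Then $F_m'$ is constant between knots, and its jump at $x_i$ is $m(x_i)(H_i'-H_{i-1}')$. At the knots, (2.2) and (A.2) give

$$L_0F_m=\alpha x+\rho m\bar g .$$

Test the eigenvalue equation for $f$ against $\varphi\alpha(f)$, and the equation for $g$ against $\varphi m(f)$. Along the cables, $g'=H'(f)f'+r'$. The terms containing $\alpha'$ and $H'm'$ cancel, and we get

$$E\bigl[\varphi\bigl(\alpha(f)f+\rho m(f)g\bigr)\bigr]=\mathcal E(f,\varphi\alpha(f))+\mathcal E(g,\varphi m(f))=\mathcal E(\varphi,F_m(f))+\mathcal E(r,\varphi m(f)).$$

Consequently,

$$D(\varphi,F_m)=\rho E\bigl[\varphi\,m(f)\,(g-\bar g(f))\bigr]-\mathcal E(r,\varphi m(f)).$$

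We have $\|g-\bar g(f)\|_2\le\|r\|_2$. Also, by Lemma 2.1 and $p\le1$,

$$\mathcal E(m(f))=\int\dot m^2p^2\,dz\le\int\dot m^2\,dz .$$

The product rule and (A.2) now give

$$|D(\varphi,F_m)|\lesssim\varepsilon\Bigl[\|m\|_\infty\bigl(\|\varphi\|_\infty+\mathcal E(\varphi)^{1/2}\bigr)+\|\varphi\|_\infty\Bigl(\int\dot m^2\,dz\Bigr)^{1/2}\Bigr]. \tag{A.8}$$

*Step 3.* Assume that $\operatorname{Lip}(L_0F-F)\le1$, and put $U=U_{L_0F-F}$. Then $|\dot U|\le1$ and $|U|\le z_*$. For $0<\theta\le1$, choose

$$m=\frac{U}{(\rho-1)W+\theta}.$$

This function vanishes at both endpoints. By Lemma A.4,

$$|m|\lesssim1,\qquad |\dot m|\lesssim\frac1{z_*+\theta},\qquad \int\dot m^2\,dz\lesssim\frac1\theta .$$

Since $L_0H-H=(\rho-1)H+\rho\bar r$, formula (A.3) shows that the changes of slope of $F-F_m$ are $\omega_iZ(x_i)$, where

$$Z=U-m\bigl((\rho-1)U_H+\rho U_{\bar r}\bigr)=\theta m+(\rho-1)\,m\,(W-U_H)-\rho\,m\,U_{\bar r}.$$

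By (A.4), $\|\theta m\|_\omega\lesssim\theta^{1/2}$. By (A.4) and Lemma A.4, $\|W-U_H\|_\omega\lesssim\varepsilon$. By (A.5) and (A.2), $\|U_{\bar r}\|_\omega\lesssim\varepsilon$.

Apply (A.7) to $F-F_m$ and (A.8) to $F_m$. This gives

$$|D(\varphi,F)|\lesssim\bigl(\theta^{1/2}+\varepsilon\theta^{-1/2}\bigr)\bigl(\|\varphi\|_\infty+\mathcal E(\varphi)^{1/2}\bigr).$$

Take $\theta=\varepsilon$, or let $\theta\downarrow0$ if $\varepsilon=0$. $\square$

PROOF OF THEOREM 3.1, PART 3. Write $P_t=e^{-tL}$ and $Q_t=e^{-tL_0}$. A continuous-time birth and death chain preserves increasing functions, and $Q_tx=e^{-t}x$. Applying $Q_t$ to the increasing functions $\operatorname{Lip}(F)\,x\pm F$ gives

$$\operatorname{Lip}(Q_tF)\le e^{-t}\operatorname{Lip}(F).$$

For $0<\tau\le1$, put $F=(I+\tau L_0)^{-1}G$. This is an average of the functions $Q_sG$, so it is 1-Lipschitz. Since $L_0F=(G-F)/\tau$, we have $\operatorname{Lip}(L_0F-F)\le3/\tau$. Expansion in the $h_j$ gives

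$$\|G(f)-F(f)\|_2^2\le\tau\int G'^2p\le\tau .$$

Let $\|\varphi\|_\infty\le1$. Then $\|P_s\varphi\|_\infty\le1$ and $\mathcal E(P_s\varphi)\le1/s$. Differentiate $P_{t-s}[(Q_sF)(f)]$ in $s$ and use Lemma A.5:

$$\bigl|E\bigl[\varphi\bigl((Q_tF)(f)-P_t(F(f))\bigr)\bigr]\bigr|=\Bigl|\int_0^tD(P_{t-s}\varphi,Q_sF)\,ds\Bigr|\lesssim\frac{\varepsilon^{1/2}}\tau\int_0^te^{-s}\bigl(1+(t-s)^{-1/2}\bigr)\,ds .$$

The last integral is at most 4. Take the supremum over $\varphi$. Both semigroups are contractions in $L^1$, so

$$\|P_t(G(f))-(Q_tG)(f)\|_1\lesssim\varepsilon^{1/2}\tau^{-1}+\tau^{1/2}.$$

Take $\tau=\varepsilon^{1/3}$, or let $\tau\downarrow0$ if $\varepsilon=0$. The resulting bound is $\varepsilon^{1/6}=(1-\kappa)^{1/12}$. $\square$

A.4. *The remaining statements.*

PROOF OF COROLLARY 3.1. Suppose that $g=F(f)$ on $V$ and that no edge skips a value of $f$. Then $g=F(f)$ along every cable, and Lemma 2.1 gives $\kappa=1$.

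Conversely, let $\kappa=1$, and choose any admissible $B$. Then $r=0$ on the cables. After a possible change of sign of $g$, Lemma A.4 shows that $U_H=W$ is positive on $(0,1)$. By (A.3),

$$H_i'-H_{i-1}'=(\rho-1)\,\omega_iU_H(x_i)>0 ,$$

so $H$ is strictly convex at every interior knot. Since $g=H(f)$ is linear on each cable, no edge skips a value of $f$. Finally, Lemma A.5 gives $L(F(f))=(L_0F)(f)$ for all $F$. This is the stated Markov property. $\square$

PROOF OF COROLLARY 3.2. Put $a_j=E[g\,h_j(f)]$. Then $a_0=a_1=0$ and $\sum a_j^2\le1$. By (2.1) and $L_0H=\rho\bar g$,

$$\kappa=E[gH(f)]=\rho\sum_{j\ge2}\frac{a_j^2}{\sigma_j}. \tag{A.9}$$

Together with $\sigma_j\ge\lambda_j$, this gives $\kappa\le\rho/\sigma_2\le1$ and

$$\kappa\le a_2^2+(\lambda_2/\lambda_3)(1-a_2^2).$$

Choose the sign of $h_2$ so that $a_2\ge0$. Then $\|g-h_2(f)\|_2^2=2(1-a_2)\le2(1-a_2^2)$, and part 1 follows.

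For part 2, note that $A_j^2\ge\sigma_j\ge1$, so we may assume that $\varepsilon$ is small. Let $w$ be the function whose norm is to be bounded. For $\|\varphi\|_\infty\le1$,

$$E[\varphi w]=-D\Bigl((I+L)^{-1}\varphi,\ \frac{h_j}{1+\sigma_j}\Bigr).$$

The first argument has supremum norm and energy at most 1. Lemma A.5 therefore gives $\|w\|_1\lesssim A_j\varepsilon^{1/2}$. Also $\|w\|_\infty\le2\|h_j\|_\infty\le4BA_j$. Hence $\|w\|_2\lesssim A_j\varepsilon^{1/4}$. The assertion about eigenvalues follows from the spectral theorem. $\square$

PROOF OF PROPOSITION 3.1. By (A.9),

$$\kappa=\rho\int_0^\infty E\bigl[g\,(Q_t\bar g)(f)\bigr]\,dt ,$$

and the integrand is nonnegative. Conditioning on $f$ gives $\|\bar g(f)-h(f)\|_2\le\delta$. Therefore

$$E[g\,(Q_t\bar g)(f)]\ge E[g\,(Q_th)(f)]-\delta\ge E[g\,P_t(h(f))]-(1+AB)\delta\ge e^{-\rho t}-(2+AB)\delta .$$

Integrate over $0\le t\le\log(1/\delta)$ and use $1\le\rho\le B$. $\square$
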